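\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ysf}{\mathsf{y}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\psf}{\mathsf{p}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\bsf}{\boldsymbol{\mathsf{b}}}
\newcommand{\Pe}{\mathsf{P}}
\newcommand{\Rn}{\mathsf{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\norm}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\step}[1]{\par\smallskip\noindent\framebox{Step #1.}}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Loss of robustness of a posteriori error estimators for edge stabilized approximations of an optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
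We study the standard residual error estimator for a control--constrained optimal control problem governed by a convection--reaction--diffusion equation with diffusion $\nu$. The discretization uses linear elements and a penalty on gradient jumps, either edge stabilization or continuous interior penalty. The error norm includes the dual norm of the convective derivative, and data oscillation is measured elementwise. With the other parameters fixed, we prove that the estimator underestimates the error by a factor of at most $C\nu^{-1/6}$ on quasi--uniform meshes and $C\nu^{-1/2}|\log\nu|^{-1}$ on shape regular meshes. Two--dimensional examples without oscillation attain the first bound, and the second up to a power of the logarithm. On uniform two--dimensional meshes, every estimator with local indicators loses a factor of at least $c\nu^{-1/8}$ in the worst case over mesh sizes and piecewise linear data. One nonlocal term restores robustness.
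\end{abstract}

\section{Introduction}
In this work we determine how far a residual a posteriori error estimator can fall below the error when the underlying scheme penalizes gradient jumps. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope. Given $\ysf_\Omega,\fsf\in L^2(\Omega)$, $\vartheta>0$ and real numbers $\mathsf a<\mathsf b$, we consider the problem
\begin{equation}\label{min}
\min\ \tfrac12\|\ysf-\ysf_\Omega\|_{L^2(\Omega)}^2+\tfrac{\vartheta}{2}\|\usf\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
-\nu\Delta\ysf+\bsf\cdot\nabla\ysf+\kappa\ysf=\fsf+\usf\ \text{ in }\Omega,\qquad
\ysf=0\ \text{ on }\partial\Omega,\qquad \mathsf a\le\usf\le\mathsf b .
\end{equation}

An estimator is called \emph{robust} if it is equivalent to the error, up to data oscillation, with constants independent of $\nu$. For the state equation, Verf\"urth \cite{V} showed that a suitably weighted residual estimator is robust once the dual norm of the convective derivative is added to the energy norm. Tobiska and Verf\"urth \cite{TV} showed that the same estimator serves a range of stabilized schemes. These include the streamline upwind Petrov--Galerkin (SUPG) method and, with an additional data term $\Theta$, the continuous interior penalty (CIP) method. Later work treats adaptivity \cite{EP}, the maximum norm \cite{DFK} and the Oseen problem \cite{AAJ}. Estimators for face penalty methods are also studied in \cite{EEB} and, for optimal control, in \cite{HYZ}.

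For \eqref{min}--\eqref{state}, Allendes, Ot\'arola and Rankin \cite{AOR} propose two estimators. The first is fully computable and covers four schemes, among them the edge stabilization (ES) of Burman and Hansbo \cite{BH}. The second is the residual estimator, whose robustness is stated only for SUPG and CIP. We ask what happens for ES. This scheme is attractive in optimal control because it is symmetric, so that optimization and discretization commute. It penalizes the same jumps that the estimator measures, but with the weight $h^2$ in place of $\nu h$. A direct estimate therefore loses the mesh P\'eclet number. We know of no earlier result that decides whether any such loss is real.

For fixed $\kappa$, $\vartheta$ and stabilization constants, and with the elementwise oscillation of \cite{AOR}, our answer is as follows. The upper bounds hold for $d\in\{2,3\}$. The lower bounds are proved on a square, with data whose oscillation vanishes.
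\begin{itemize}
\item On quasi--uniform meshes the reliability constant is at most of order
\[
1+\min\{(h/\nu)^{1/2},\ \nu^{1/2}/h\}\le 1+\nu^{-1/6}.
\]
On uniform meshes this order is attained for every $h$ and every $\nu\le1$ (Theorems \ref{th:upper} and \ref{th:uniform}).
\item On shape regular meshes the exponent changes. The worst constant lies between $c\nu^{-1/2}|\log\nu|^{-7}$ and $C\nu^{-1/2}|\log\nu|^{-1}$ (Theorems \ref{th:upper} and \ref{th:graded}).
\item No estimator whose indicators use a fixed number of element layers is robust for all piecewise linear data. It loses at least $c\nu^{-1/8}$ on uniform meshes with $h\approx\nu^{5/8}$ (Theorem \ref{th:local}). Adding the energy norm of one discrete reaction--diffusion solution per equation restores robustness (Theorem \ref{th:ocp}).
\end{itemize}

The lower bounds also apply to CIP with a suitable constant field $\bsf$. Consequently, the CIP case of the robust reliability theorem in \cite[section 5.2]{AOR} does not hold as stated there. For CIP the defect disappears if oscillation is measured against \emph{continuous} functions, and $\Theta$ is then not needed (Proposition \ref{pr:cip}). For ES it persists with continuous data, even in the energy norm.

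Section \ref{sec:prelim} fixes notation. Section \ref{sec:state} contains the upper bounds for the state equation and section \ref{sec:lower} the lower bounds. Section \ref{sec:ocp} transfers both to the control problem, and section \ref{sec:ex} specializes them to the parameters of \cite{AOR}.

\section{Preliminaries}\label{sec:prelim}
We write $(\cdot,\cdot)_G$ and $\|\cdot\|_G$ for the inner product and norm of $L^2(G)$, and omit $G=\Omega$. For a conforming simplicial mesh $\T$ of $\Omega$, let
\begin{itemize}
\item $\mathcal F_I$ and $\mathcal V_I$ be the sets of interior edges/faces and interior vertices;
\item $h_K$ and $h_\gamma$ be the diameters of $K\in\T$ and $\gamma\in\mathcal F_I$;
\item $\Omega_\gamma$ and $\Omega_z$ be the unions of the elements containing $\gamma$ and the vertex $z$, and $h_z$ be the largest diameter of an element in $\Omega_z$;
\item $\V(\T)\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $\lambda_z$ be the hat functions, and $I_\T$ be nodal interpolation;
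\item $\Pi_K$ be the $L^2(K)$--projection onto $\mathbb P_1(K)$;
\item $j_\gamma(v)$, for $v\in\V(\T)$, be the sum of the outward normal derivatives of $v$ from the two elements sharing $\gamma$.
\end{itemize}
Piecewise linear data may be discontinuous unless we say otherwise.

The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $\Omega$, on shape regularity, and on further quantities named in the context. It never depends on $\nu$ or on the mesh size. We write $A\approx B$ if $A\lesssim B\lesssim A$. Scaling and the Bramble--Hilbert lemma give, for $v\in\V(\T)$ and $w\in H^2(\Omega_\gamma)$,
\begin{equation}\label{jumps}
\|j_\gamma(v)\|_\gamma\lesssim h_\gamma^{-1/2}\|\nabla v\|_{\Omega_\gamma},\qquad
\|j_\gamma(I_\T w)\|_\gamma\lesssim h_\gamma^{1/2}\|D^2w\|_{\Omega_\gamma}.
\end{equation}

\section{A posteriori error analysis for the state equation}\label{sec:state}
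We first reduce reliability to a bound for the consistency error, and then estimate that error.

\subsection{The state equation}
Let $\nu,\kappa>0$ be constants, let $\bsf\in W^{1,\infty}(\Omega)^d$ be solenoidal, and let $\qsf\in L^2(\Omega)$. We denote by $\ysf\in H_0^1(\Omega)$ the solution of
\[
\cB(\ysf,v):=\nu(\nabla\ysf,\nabla v)+(\bsf\cdot\nabla\ysf+\kappa\ysf,v)=(\qsf,v)\quad\forall v\in H_0^1(\Omega).
\]
The energy norm is given by $\norm{v}^2=\nu\|\nabla v\|^2+\kappa\|v\|^2$, and $\|\cdot\|_*$ is its dual norm. The error is measured in
\[
\|v\|_\Rn:=\norm{v}+\|\bsf\cdot\nabla v\|_* .
\]
Since $(\bsf\cdot\nabla v,v)=0$, the Riesz representative of $\bsf\cdot\nabla v$ is orthogonal to $v$ in the energy inner product. Thus $\|\cB(v,\cdot)\|_*^2=\norm{v}^2+\|\bsf\cdot\nabla v\|_*^2$, and
\begin{equation}\label{iso}
\|\cB(v,\cdot)\|_*\le\|v\|_\Rn\le\sqrt2\,\|\cB(v,\cdot)\|_* .
\end{equation}

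\subsection{Stabilized schemes}
The discrete solution $\ysf_\T\in\V(\T)$ satisfies
\begin{equation}\label{fem}
\cB(\ysf_\T,v)+\cS(\ysf_\T,v)=(\qsf,v)\quad\forall v\in\V(\T),
\end{equation}
where
\begin{equation}\label{S}
\cS(w,v)=\sum_{\gamma\in\mathcal F_I}h_\gamma^2\,(\alpha_\gamma j_\gamma(w),j_\gamma(v))_\gamma,\qquad 0\le\alpha_\gamma\le\alpha .
\end{equation}
Problem \eqref{fem} is coercive and hence uniquely solvable. The two jump penalties of \cite{AOR}, which go back to \cite{BH,DD}, are of this form.

\smallskip\noindent\underline{\textit{ES}}: $\alpha_\gamma=\tau_\gamma(h_K^2+h_{K'}^2)/h_\gamma^2$, where $\Omega_\gamma=K\cup K'$ and $\tau_\gamma$ is of order one.

\smallskip\noindent\underline{\textit{CIP}}: $\alpha_\gamma=\tau_\gamma(\bsf\cdot\boldsymbol n_\gamma)^2/h_\gamma^2$, where $\boldsymbol n_\gamma$ is a unit normal and $\tau_\gamma$ is of order $h_\gamma^2$.

\smallskip
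We shall use the diffusion length and the associated P\'eclet number,
\[
\delta:=(\nu/\kappa)^{1/2},\qquad \Pe:=\alpha\delta/\nu=\alpha(\nu\kappa)^{-1/2}.
\]

\subsection{The estimator and the consistency error}
Let $R=\qsf-\bsf\cdot\nabla\ysf_\T-\kappa\ysf_\T$, and let $\hslash_G=\min\{h_G\nu^{-1/2},\kappa^{-1/2}\}$ for $G=K,\gamma$. The estimator and the oscillation of \cite[section 5]{AOR} are
\begin{gather*}
\mathcal E^2=\sum_{K\in\T}\hslash_K^2\|\Pi_KR\|_K^2+\frac12\sum_{\gamma\in\mathcal F_I}\nu^{3/2}\hslash_\gamma\|j_\gamma(\ysf_\T)\|_\gamma^2,\\
\osc^2=\sum_{K\in\T}\hslash_K^2\|R-\Pi_KR\|_K^2 .
\end{gather*}
We set $\eta^2=\mathcal E^2+\osc^2$. The residual
\[
r(v):=\cB(\ysf-\ysf_\T,v)=(R,v)-\nu\sum_{\gamma\in\mathcal F_I}(j_\gamma(\ysf_\T),v)_\gamma
\]
coincides with $\cS(\ysf_\T,\cdot)$ on $\V(\T)$. For $Y\in\V(\T)$ we define the consistency error
\[
\zeta(Y):=\sup_{0\ne v\in\V(\T)}\frac{\cS(Y,v)}{\norm{v}} .
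\]
It is computable: $\zeta(Y)=\norm{Z}$, where $Z\in\V(\T)$ solves $\nu(\nabla Z,\nabla v)+\kappa(Z,v)=\cS(Y,v)$ for all $v\in\V(\T)$. The following splitting is essentially that of \cite{V,TV}.

\begin{lemma}[error equivalence]\label{le:split}
We have
\[
\zeta(\ysf_\T)\le\|\ysf-\ysf_\T\|_\Rn\lesssim\eta+\zeta(\ysf_\T),\qquad
\mathcal E\lesssim\|\ysf-\ysf_\T\|_\Rn+\osc .
\]
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{iso}. There is a quasi--interpolation operator $\mathcal I:H_0^1(\Omega)\to\V(\T)$ with $\norm{\mathcal Iv}\lesssim\norm v$ such that $\hslash_K^{-1}\|v-\mathcal Iv\|_K$ and $\nu^{1/4}\hslash_K^{-1/2}\|v-\mathcal Iv\|_{\partial K}$ are bounded by a multiple of the energy norm of $v$ on the elements touching $K$; see \cite[Lemma 3.3]{V} and \cite[Lemma 3.6]{EP}. Hence
\[
r(v)=r(v-\mathcal Iv)+r(\mathcal Iv)\lesssim(\eta+\zeta(\ysf_\T))\norm v,
\]
which gives the second inequality. The third is the efficiency estimate of \cite[Theorem 4.1]{V}. Its proof tests $r$ with bubble functions and does not use the discrete equation.
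\end{proof}

\subsection{Reliability: upper bounds}
There are two ways to bound $\cS(\ysf_\T,v)$ for $v\in\V(\T)$. Writing it as $r(v)$, and using $\|v\|_\gamma\lesssim h_\gamma^{-1/2}\|v\|_{\Omega_\gamma}$ and $\nu^{1/2}/h_\gamma\le\hslash_\gamma^{-1}$, we obtain
\begin{equation}\label{first}
|\cS(\ysf_\T,v)|\lesssim\eta\Big(\sum_{K\in\T}\hslash_K^{-2}\|v\|_K^2\Big)^{1/2}.
\end{equation}
If $v$ vanishes on all elements with $h_K>\delta$, then \eqref{S} gives
\begin{equation}\label{second}
|\cS(\ysf_\T,v)|\lesssim\eta\,\frac{\alpha}{\sqrt\nu}\Big(\sum_{\gamma\in\mathcal F_I}h_\gamma^3\|j_\gamma(v)\|_\gamma^2\Big)^{1/2}.
\end{equation}

\begin{theorem}[reliability]\label{th:upper}
Let $\cS$ be as in \eqref{S}. On every shape regular mesh,
\begin{equation}\label{up1}
\|\ysf-\ysf_\T\|_\Rn\lesssim\Big(1+\frac{\Pe}{\log(2+\Pe)}\Big)\eta .
\end{equation}
If $\T$ is quasi--uniform and $h=\max_Kh_K$, then
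\begin{equation}\label{up2}
\|\ysf-\ysf_\T\|_\Rn\lesssim\Big(1+\min\Big\{\Big(\frac{\alpha h}{\nu}\Big)^{1/2},\frac{\delta}{h}\Big\}\Big)\eta\le(1+\Pe^{1/3})\,\eta ,
\end{equation}
with a constant that also depends on the quasi--uniformity.
\end{theorem}
\begin{proof}
By Lemma \ref{le:split} it suffices to bound $\zeta(\ysf_\T)$. Let $v\in\V(\T)$. We split $v=v_1+v_2$, and apply \eqref{first} to $v_1$ and \eqref{second} to $v_2$.

\step1 We prove \eqref{up1}. By increasing $\alpha$ we may assume that $\Pe\ge2$. Let $\theta(t)$ equal $1$ for $t\le\delta\Pe^{-2/3}$, equal $0$ for $t\ge\delta\Pe^{-1/3}$, and be affine in $\log t$ in between. Put $v_2=\sum_z\theta(h_z)v(z)\lambda_z$.

If $v_1\neq0$ on $K$, then $h_K\gtrsim\delta\Pe^{-2/3}$, and so $\hslash_K^{-1}\lesssim\sqrt\kappa\,\Pe^{2/3}$. Since $\|v_1\|_K\lesssim\|v\|_K$, we get $|\cS(\ysf_\T,v_1)|\lesssim\Pe^{2/3}\eta\norm v$.

If $v_2\ne0$ on $K$, then $h_K\le\delta\Pe^{-1/3}$. The values $\theta(h_z)$ at the vertices of $K$ differ by at most $C/\log\Pe$, so that $\|\nabla v_2\|_K\lesssim\|\nabla v\|_K+(h_K\log\Pe)^{-1}\|v\|_K$. By \eqref{second} and \eqref{jumps},
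\[
|\cS(\ysf_\T,v_2)|\lesssim\eta\frac{\alpha}{\sqrt\nu}\Big(\delta\Pe^{-1/3}\|\nabla v\|+\frac{\|v\|}{\log\Pe}\Big)
\le\Big(\Pe^{2/3}+\frac{\Pe}{\log\Pe}\Big)\eta\norm v .
\]
This proves \eqref{up1}.

\step2 We prove \eqref{up2}. Estimate \eqref{first} alone gives $\zeta(\ysf_\T)\lesssim(1+\delta/h)\eta$, which settles the case $h>\delta$. Let $h\le\delta$ and $\rho\ge h$. Multiply $v$ by the cut--off function $\min\{1,\max\{0,\rho^{-1}\mathrm{dist}(\cdot,\partial\Omega)-1\}\}$ and mollify the product with radius $\rho/2$. By Hardy's inequality, the resulting $w\in C_c^\infty(\Omega)$ satisfies
\[
\|v-w\|+\rho^2\|D^2w\|\lesssim\rho\|\nabla v\| .
\]
Put $v_2=I_\T w$. Then $\|v_1\|\lesssim\|v-w\|+h^2\|D^2w\|\lesssim\rho\|\nabla v\|$. Now \eqref{first}, \eqref{second} and \eqref{jumps} yield
\[
|\cS(\ysf_\T,v)|\lesssim\Big(\frac\rho h+\frac{\alpha h}{\nu}\,\frac h\rho\Big)\eta\,\sqrt\nu\,\|\nabla v\| .
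\]
The choice $\rho=h(1+\alpha h/\nu)^{1/2}$ completes the proof of the first inequality in \eqref{up2}. The second follows from $\min\{A,B\}\le A^{2/3}B^{1/3}$.
\end{proof}

\subsection{CIP with continuous data approximation}
The CIP method penalizes only the jump of $\bsf\cdot\nabla\ysf_\T$. Following the approach of \cite{TV}, one can express this through the jump of the element residual, provided that the data are approximated by continuous functions.

\begin{proposition}[CIP without $\Theta$]\label{pr:cip}
Consider CIP with $\tau_\gamma\le\tau h_\gamma^2$. Let $\qsf_c$ be continuous and piecewise linear, let $\bsf_c=I_\T\bsf$, and set
\[
\osc_c^2=\sum_{K\in\T}\hslash_K^2\|\qsf-\qsf_c-(\bsf-\bsf_c)\cdot\nabla\ysf_\T\|_K^2 .
\]
Then $\|\ysf-\ysf_\T\|_\Rn\lesssim\big(1+\tau\|\bsf\|_{L^\infty}(1+\kappa^{-1}\|\nabla\bsf\|_{L^\infty})\big)(\eta+\osc_c)$.
\end{proposition}
\begin{proof}
For $v\in\V(\T)$ put $v_2=\sum_{h_z\le\delta}v(z)\lambda_z$. By \eqref{first}, $|\cS(\ysf_\T,v-v_2)|\lesssim\eta\norm v$. Elements on which $v_2$ is neither $v$ nor $0$ have $h_K\approx\delta$, so an inverse estimate gives $\norm{v_2}\lesssim\norm v$.

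The function $R_c=\qsf_c-\bsf_c\cdot\nabla\ysf_\T-\kappa\ysf_\T$ is piecewise linear and has the same jumps as $-\bsf_c\cdot\nabla\ysf_\T$. Hence
\[
\|(\bsf\cdot\boldsymbol n_\gamma)j_\gamma(\ysf_\T)\|_\gamma\lesssim h_\gamma^{-1/2}\|R_c\|_{\Omega_\gamma}+h_\gamma\|\nabla\bsf\|_{L^\infty}\|j_\gamma(\ysf_\T)\|_\gamma .
\]
Only faces with $h_\gamma^2\le\nu/\kappa$ contribute to $\cS(\ysf_\T,v_2)$. By \eqref{jumps}, each contributes at most a multiple of
\[
\tau\|\bsf\|_{L^\infty}\Big(\frac{h_\gamma}{\sqrt\nu}\|R_c\|_{\Omega_\gamma}+\frac{\|\nabla\bsf\|_{L^\infty}}{\kappa}(\nu h_\gamma)^{1/2}\|j_\gamma(\ysf_\T)\|_\gamma\Big)\sqrt\nu\,\|\nabla v_2\|_{\Omega_\gamma}.
\]
We sum over these faces, bound $R-R_c$ by $\osc_c$, and apply Lemma \ref{le:split}.
\end{proof}

\section{Lower bounds for the reliability constant}\label{sec:lower}
In this section $\Omega=(-1,1)^2$, $\kappa=1$ and $\nu\le1$, so that $\delta=\sqrt\nu$. Constants may depend on $\alpha$ and on a lower bound $\alpha_0>0$ specified below.

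\subsection{Construction of the data}
We prescribe the discrete solution and construct the source. For $z\in\mathcal V_I$ let $\psi_z=3(4\lambda_z-1)/|\Omega_z|$ on $\Omega_z$, and $\psi_z=0$ elsewhere. This is the usual dual basis \cite{Wo}: $(\psi_z,\lambda_{z'})$ equals $1$ if $z=z'$ and $0$ otherwise. For $Y\in\V(\T)$ define
\begin{gather*}
R[Y]=\sum_{z\in\mathcal V_I}\big(\cS(Y,\lambda_z)+\nu(\nabla Y,\nabla\lambda_z)\big)\psi_z,\qquad
\qsf[Y]=R[Y]+\bsf\cdot\nabla Y+Y,\\
N(Y)^2=\frac1\nu\sum_{z\in\mathcal V_I}\cS(Y,\lambda_z)^2+\nu\sum_{\gamma\in\mathcal F_I}h_\gamma^2j_\gamma(Y)^2 .
\end{gather*}
The map $Y\mapsto\qsf[Y]$ is linear and local. If $\bsf$ is constant, then $\qsf[Y]$ is piecewise linear.

\begin{lemma}[prescribed discrete solution]\label{le:data}
For $\qsf=\qsf[Y]$ we have $\ysf_\T=Y$, $\osc=0$ and $\eta\lesssim N(Y)$. If $Y\neq0$, then $\eta>0$.
\end{lemma}
\begin{proof}
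By duality of the bases, $Y$ satisfies \eqref{fem} for every $v=\lambda_z$. The element residual is $R[Y]$, which is piecewise linear, so $\osc=0$. Since $\|\psi_z\|\lesssim h_z^{-1}$ and $(\nabla Y,\nabla\lambda_z)=\frac12\sum_{\gamma\ni z}h_\gamma j_\gamma(Y)$, we have
\begin{equation}\label{RY}
\sum_{K\in\T}\frac{h_K^2}{\nu}\|R[Y]\|_K^2\lesssim N(Y)^2 .
\end{equation}
Together with $\hslash_G\le h_G/\sqrt\nu$, this gives $\eta\lesssim N(Y)$. Finally, a function in $\V(\T)$ without gradient jumps is affine, and therefore zero.
\end{proof}

\subsection{Uniform meshes}
For $1/h\in\mathbb N$, let $\T_h$ be the square grid of spacing $h$ with every square cut parallel to $(1,1)$. Its edges are translates of $t_1=(h,0)$, $t_2=(0,h)$ and $t_3=(h,h)$. We assume:
\begin{itemize}
\item[\textbf{(U)}] $\T=\T_h$, the weight $\alpha_\gamma$ is a constant $\alpha_i$ on the edges parallel to $t_i$, and $\alpha_1\ge\alpha_0$.
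\end{itemize}
This covers ES with constant $\tau_\gamma>0$. It also covers CIP with $\tau_\gamma=\tau h_\gamma^2$, $\tau>0$, and constant $\bsf\ne0$, after exchanging the coordinates if necessary.

Let $\Delta_iw=w(\cdot+t_i)-w$, and let $D_i=\Delta_k\Delta_l$ for $\{i,k,l\}=\{1,2,3\}$. If $\gamma$ is parallel to $t_i$, then $\Omega_\gamma$ is a parallelogram spanned by $t_k$ and $t_l$ from a grid point $z$. Up to a sign, $j_\gamma(I_\T w)$ is $D_iw(z)$ divided by the height of the triangles over $\gamma$. Thus, if $h\le1/8$ and $w$ is continuous and supported in $[-\frac12,\frac12]^2$,
\begin{equation}\label{lattice}
\cS(I_\T w,v)=h\sum_{i=1}^3c_i\sum_{z\in h\mathbb Z^2}D_iw(z)\,D_iv(z)\quad\forall v\in\V(\T),
\end{equation}
where $(c_1,c_2,c_3)=(\alpha_1,\alpha_2,4\sqrt2\,\alpha_3)$ and $v$ is extended by zero.

\begin{lemma}[smooth functions]\label{le:smooth}
Assume {\rm\textbf{(U)}} and $h\le1/8$. Let $w$ be smooth and supported in a rectangle $G\subset[-\frac12,\frac12]^2$ with sides of length at least $h$, and let $M_k=\|D^kw\|_{L^\infty}$. Then
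\[
N(I_\T w)\lesssim|G|^{1/2}\big(h^4\delta^{-1}M_4+\delta hM_2\big),\qquad
\zeta(I_\T w)\lesssim|G|^{1/2}h^3\min\{M_4,\delta^{-1}M_3\}.
\]
\end{lemma}
\begin{proof}
A $k$--fold difference of $w$, $k\le4$, is bounded by $Ch^kM_k$ and is nonzero at no more than $C|G|h^{-2}$ grid points. Summing by parts twice in \eqref{lattice} gives $|\cS(I_\T w,\lambda_z)|\lesssim h^5M_4$. Also $|j_\gamma(I_\T w)|\lesssim hM_2$. This proves the bound for $N$, as well as $|\cS(I_\T w,v)|\lesssim|G|^{1/2}h^3M_4\|v\|$. Summing by parts once, and using $\sum_z|\Delta_iv(z)|^2\lesssim\|\nabla v\|^2$, gives $|\cS(I_\T w,v)|\lesssim|G|^{1/2}h^3M_3\|\nabla v\|$.
\end{proof}

From now on we fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi=1$ on $[-\frac14,\frac14]$.

\begin{theorem}[sharpness on uniform meshes]\label{th:uniform}
Assume {\rm\textbf{(U)}} and set $\Lambda=\min\{(h/\nu)^{1/2},\nu^{1/2}/h\}$.
\begin{itemize}
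\item[\rm(a)] There is a source $\qsf$ with $\osc=0$ and $\|\ysf-\ysf_\T\|_\Rn\gtrsim(1+\Lambda)\eta>0$.
\item[\rm(b)] If $\bsf=(1,0)$ and $\Lambda\ge16$, there is a continuous source $\qsf\in\V(\T)$ with $\osc=0$ and $\norm{\ysf-\ysf_\T}\gtrsim\Lambda\eta>0$.
\end{itemize}
In particular, $\Lambda\approx\nu^{-1/6}$ when $h\approx\nu^{2/3}$.
\end{theorem}
\begin{proof}
If $\Lambda<16$, then (a) follows from the efficiency estimate applied to any $\qsf[Y]$ with $Y\neq0$. Let $\Lambda\ge16$ and $\rho=\Lambda h$, so that $\rho\le\delta$ and $\nu\rho^2\le h^3$. Put
\[
w(x)=\chi(x_1)\,\chi(x_2/\rho)\,(x_2/\rho)^2,\qquad Y=I_\T w .
\]

\step1 We have $D_1w(z)=2h^2/\rho^2$ at no fewer than $c\rho/h^2$ grid points. From \eqref{lattice}, and from Lemma \ref{le:smooth} with $|G|=\rho$ and $M_k\lesssim\rho^{-k}$, we obtain
\begin{equation}\label{three}
\cS(Y,Y)\gtrsim h^3\rho^{-3},\qquad \norm Y\lesssim\delta\rho^{-1/2},\qquad N(Y)\lesssim h^4\delta^{-1}\rho^{-7/2}.
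\end{equation}
Hence $\zeta(Y)\gtrsim(\rho/h)N(Y)$, and Lemmas \ref{le:split} and \ref{le:data} give (a).

\step2 Let $\bsf=(1,0)$, let $\Pi_\V$ be the $L^2$--projection onto $\V(\T)$, and take $\qsf=\Pi_\V\qsf[Y]$. The discrete solution is still $Y$. The element residual $R=\Pi_\V R[Y]-(\partial_1Y-\Pi_\V\partial_1Y)$ is piecewise linear.

Every triangle has a horizontal edge, so on each triangle $\partial_1Y$ is one of the values taken there by $\partial_1w$. Therefore $\|\partial_1Y\|\lesssim\rho^{1/2}$ and
\[
\|\partial_1Y-\Pi_\V\partial_1Y\|\le\|\partial_1Y-I_\T\partial_1w\|\lesssim h\rho^{-1/2}.
\]
Since $\rho^4\le\nu\rho^2\le h^3$, we have $\rho^3\le h^2$. With \eqref{RY} and \eqref{three}, it follows that
\[
\eta\lesssim N(Y)+h^2\delta^{-1}\rho^{-1/2}\lesssim h^4\delta^{-1}\rho^{-7/2}.
\]
On the other hand, integrating the convective term by parts gives
\[
\cS(Y,Y)=\cB(\ysf-\ysf_\T,Y)\le\norm{\ysf-\ysf_\T}\big(\norm Y+\|\partial_1Y\|\big)\lesssim\delta\rho^{-1/2}\norm{\ysf-\ysf_\T}.
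\]
These two estimates and \eqref{three} give (b).
\end{proof}

\subsection{Graded meshes}
The form $\cS$ is the bending energy of a plate with local stiffness $h^3$. The estimator assigns little weight to a load on small elements, and little weight to bending moments on large elements. We therefore place the load on a finely meshed Cantor set and let a hierarchy of coarser frames carry it. Each frame contains soft rings, which shield its interior from the deformation outside.

\begin{theorem}[sharpness on graded meshes, up to logarithms]\label{th:graded}
Let $0<\alpha_0\le\alpha$. For every sufficiently small $\nu$ there is a conforming mesh of right isosceles triangles, with edges parallel to the axes or the diagonals, that has the following property. For every $\bsf$ and all weights $\alpha_0\le\alpha_\gamma\le\alpha$, there is a source $\qsf$ with $\osc=0$ and
\[
\|\ysf-\ysf_\T\|_\Rn\gtrsim\nu^{-1/2}|\log\nu|^{-7}\,\eta>0 .
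\]
\end{theorem}
\begin{proof}
Let $J\ge2$ be the integer with $4^{-J}\le\nu<4^{1-J}$. An integer $n\ge1$, depending only on $\alpha_0$ and $\alpha$, will be fixed in Step 3. Set
\[
\beta=\frac1{2(1+1/J)},\quad r_j=\delta\beta^j,\quad \varepsilon=\frac{1}{(6n+1)J},\quad \sigma=\frac\varepsilon{10},\quad \mu=\sigma\varepsilon^{4/3}.
\]
Note that $\frac13\le\beta<\frac12$. In this proof distances are taken in the maximum norm.

\step1 \emph{The mesh.} The only cell of level $0$ is $Q_0=[-\delta,\delta]^2$. A cell of level $j<J$ has four children, namely the squares of half side $r_{j+1}$ centered at the centers of its quadrants. For a cell $Q$, let $Q^+$ be its concentric dilation by $1+1/J$, and call $Q^+\setminus Q$ its collar. If $Q'$ is a child of $Q$, then $(Q')^+$ is a quadrant of $Q$. Let $Z_Q$ be the collar of $Q$ if its level is less than $J$, and let $Z_Q=Q^+$ at level $J$. The sets $Z_Q$ tile $Q_0^+$.

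Let $s_k=1+(6k+1)\varepsilon$ for $0\le k\le n$, so that $s_n=1+1/J$. Define $\Phi:[1,s_n]\to[\mu,\sigma]$ by $\Phi(1)=\beta\sigma$, $\Phi(s_n)=\sigma$,
\[
\Phi=\sigma\ \text{ on }[s_k,s_k+\varepsilon],\qquad \Phi=\mu\ \text{ on }[s_k+2\varepsilon,s_k+5\varepsilon]\qquad(0\le k<n),
\]
and linear interpolation elsewhere. On the collar of a cell of level $j$ with center $c$, put $H(x)=r_j\Phi(|x-c|/r_j)$. Put $H=\beta\sigma r_J$ on the cells of level $J$ and $H=\sigma r_0$ outside $Q_0^+$. The pieces match, and $H$ is $1$--Lipschitz. If $Q$ has level $j$, then $H\ge\mu r_j$ on $Z_Q$ and $H\le\sigma r_j$ on $Q^+$.

Take the maximal dyadic subsquares of $\Omega$ whose side $s$ does not exceed the minimum of $H$ on them. By maximality and the Lipschitz bound, $s\le H<4s$ on each of them. The sides of neighbouring squares therefore differ by a factor of at most $2$. Joining the center of each square to its corners and to its hanging nodes produces the mesh $\T$. It satisfies $h_K\approx H$ on $K$, with absolute constants.

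\step2 \emph{The discrete solution.} Let $\mathcal D$ be the union of the cells of level $J$. Put $g=\mathrm{sign}(x_1x_2)/|\mathcal D|$ on $\mathcal D$ and $g=0$ elsewhere. Then $g$ is orthogonal to affine functions, and $\int_Q|g|=4^{-j}$ for every cell of level $j$. Since $\cS$ is positive definite on $\V(\T)$, there is a unique $Y\in\V(\T)$ with
\begin{equation}\label{plate}
\cS(Y,v)=(g,v)\quad\forall v\in\V(\T).
\end{equation}

We use a Hsieh--Clough--Tocher enrichment $\tilde Y\in H^2(\Omega)$, as in \cite{BGS}. It has the vertex values of $Y$. Its gradient at each vertex, and its normal derivative at each edge midpoint, are those of $Y$ on one adjacent element. The degrees of freedom of $\tilde Y-Y$ on $K$ are controlled by the jumps across the interior edges touching $K$. Scaling and \eqref{jumps} give
\begin{equation}\label{hct}
I_\T\tilde Y=Y,\qquad \|D^2\tilde Y\|_K^2\lesssim\sum_{\gamma\cap K\ne\emptyset}j_\gamma(Y)^2,\qquad j_\gamma(Y)^2\lesssim\|D^2\tilde Y\|^2_{\Omega_\gamma}.
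\end{equation}
Define $W(G)=\int_GH^3|D^2\tilde Y|^2$ and $W_0=W(\Omega)$. For $0\le j<J$, let $W_{j+1}$ be the sum of $W(Q)$ over the cells of level $j$. The sequence $W_j$ is nonincreasing, and the sum of $W(Z_Q)$ over the cells of level $j$ is at most $W_j$.

\step3 \emph{Shielding.} Let $Q$ be a cell of level $j<J$ with center $c$, and write $r=r_j$. We show that there is an affine function $\ell_Q$ such that
\begin{equation}\label{cacc}
W(Q)\le\frac{C_0}{n}W(Z_Q)+C_0\int_Q|g|\,|Y-\ell_Q| ,
\end{equation}
with $C_0$ independent of $n$ and $J$. The argument is a variant of hole filling \cite{Wi}.

A ring of width $b-a$ is a set $\{a<|x-c|/r<b\}$ with $1\le a<b\le s_n$. After scaling by $r$, it is uniformly bi--Lipschitz to the product of a circle and $(a,b)$. Hence, for rings $A'\subset A$ of widths $\omega'\le\omega$,
\begin{equation}\label{rings}
\inf_{m\in\R}\|f-m\|_{A'}\lesssim r\|\nabla f\|_{A'},\qquad
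\|f\|_A\lesssim(\omega/\omega')^{1/2}\|f\|_{A'}+\omega r\|\nabla f\|_A ,
\end{equation}
with absolute constants.

Choose $k<n$ such that the ring $A$ between $s_k$ and $s_{k+1}$ satisfies $W(A)\le W(Z_Q)/n$. Let $A'$ be the ring between $s_k$ and $s_k+\varepsilon$, on which $H=\sigma r$. Choose $\ell_Q$ so that $f=\tilde Y-\ell_Q$ and $\nabla f$ have mean zero on $A'$. Applying \eqref{rings} to $\nabla f$ and then to $f$, we get
\[
(\varepsilon r)^{-2}\|f\|_A+(\varepsilon r)^{-1}\|\nabla f\|_A\lesssim\|D^2\tilde Y\|_A+\varepsilon^{-2}\|D^2\tilde Y\|_{A'} .
\]
Let $\xi$ be smooth, equal to $1$ for $|x-c|\le(s_k+3\varepsilon)r$, equal to $0$ for $|x-c|\ge(s_k+4\varepsilon)r$, and such that $|D^i\xi|\lesssim(\varepsilon r)^{-i}$ for $i\le2$. Since $\mu^3\varepsilon^{-4}=\sigma^3$,
\begin{equation}\label{cut}
(\mu r)^3\|D^2(\xi f)\|_A^2\lesssim(\mu r)^3\|D^2\tilde Y\|_A^2+(\sigma r)^3\|D^2\tilde Y\|_{A'}^2\le2W(A).
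\end{equation}

We test \eqref{plate} with $v=I_\T(\xi f)$. Elements meeting $Q^+$ have diameter at most $\varepsilon r/10$. Thus $v$ is supported in $Q^+$ and equals $Y-\ell_Q$ on $Q$, so that $(g,v)\le\int_Q|g||Y-\ell_Q|$.

Call an edge $\gamma$ inner if $\xi=1$ on $\Omega_\gamma$; then $j_\gamma(v)=j_\gamma(Y)$. If $\xi=0$ on $\Omega_\gamma$, then $j_\gamma(v)=0$. For every other edge, $\Omega_\gamma$ lies in the part of $A$ where $H=\mu r$. By \eqref{jumps} and \eqref{cut}, these remaining edges contribute at most $CW(A)$ in modulus to $\cS(Y,v)$. Therefore
\[
\sum_{\gamma\text{ inner}}h_\gamma^3j_\gamma(Y)^2\lesssim W(A)+\int_Q|g|\,|Y-\ell_Q| .
\]
Every edge touching an element that meets $Q$ is inner, so \eqref{hct} gives \eqref{cacc}. We now fix $n\ge8C_0$. From here on constants may depend on $n$.

\step4 \emph{The load.} Applying \eqref{rings} to $A'\subset Z_Q$ gives $\|\tilde Y-\ell_Q\|_{Z_Q}\lesssim r_j^2\|D^2\tilde Y\|_{Z_Q}$. The closure of $Z_Q$ is a union of squares of side $r_j/J$. The Sobolev inequality on these squares yields
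\begin{equation}\label{sup}
\|\tilde Y-\ell_Q\|_{L^\infty(Z_Q)}\lesssim Jr_j\|D^2\tilde Y\|_{Z_Q}.
\end{equation}
At level $J$ the set $Z_Q$ is a square, and the Bramble--Hilbert lemma provides an affine $\ell_Q$ that satisfies \eqref{sup}.

If $Q'$ is a child of $Q$, three corners of $(Q')^+$ lie in the closures of both $Z_Q$ and $Z_{Q'}$. On $(Q')^+$, the affine function $\ell_Q-\ell_{Q'}$ is bounded by three times its largest modulus at these corners. At level $J$, the function $Y-\ell_Q=I_\T(\tilde Y-\ell_Q)$ is bounded on $Q$ by the left side of \eqref{sup}. Telescoping along a chain of cells $Q_J\subset\dots\subset Q_j$ therefore gives
\[
\|Y-\ell_{Q_j}\|_{L^\infty(Q_J)}\lesssim J\sum_{i=j}^Jr_i\|D^2\tilde Y\|_{Z_{Q_i}} .
\]
We integrate against $|g|$ and apply the Cauchy--Schwarz inequality to the $4^i$ cells of level $i$. With $\Gamma=J^2\mu^{-3}\delta^{-1}$, and since $4\beta\ge4/3$, we obtain
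\begin{equation}\label{load}
\sum_{Q\text{ of level }j}\int_Q|g|\,|Y-\ell_Q|\lesssim J\sum_{i=j}^J2^{-i}r_i(\mu r_i)^{-3/2}W_i^{1/2}\lesssim\big(\Gamma(4\beta)^{-j}W_j\big)^{1/2}.
\end{equation}

\step5 \emph{The estimator.} By \eqref{hct}, \eqref{plate} and \eqref{load},
\[
W_0\lesssim\cS(Y,Y)=(g,Y-\ell_{Q_0})\lesssim(\Gamma W_0)^{1/2},
\]
so that $W_0\lesssim\Gamma$. Summing \eqref{cacc} over level $j$, and using \eqref{load} and Young's inequality, gives $W_{j+1}\le\frac14W_j+C\Gamma(4\beta)^{-j}$. As $4\beta<2$, induction yields $W_j\lesssim\Gamma(4\beta)^{-j}$ for all $j\le J$.

Since $(4\beta^2)^{-j}=(1+1/J)^{2j}\le e^2$ and $\mu\approx J^{-7/3}$, it follows that
\[
\nu\sum_{\gamma\in\mathcal F_I} h_\gamma^2j_\gamma(Y)^2\lesssim\nu\int_\Omega H^2|D^2\tilde Y|^2\le\nu\sum_{j=0}^J\frac{W_j}{\mu r_j}\lesssim J^3\mu^{-4}\lesssim J^{14}.
\]
Moreover,
\[
\sum_{z\in\mathcal V_I}\cS(Y,\lambda_z)^2=\sum_{z\in\mathcal V_I}(g,\lambda_z)^2\lesssim r_J^2\|g\|^2=4^{-J-1}\le\nu .
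\]
Hence $N(Y)\lesssim J^7$.

\step6 \emph{The error.} Fix a Lipschitz function $\varphi$ that is supported in $[-2,2]^2$ and equals $x_1x_2$ on $[-1,1]^2$. Let $v=I_\T(\varphi(\cdot/\delta))$. Then $\norm v\lesssim\delta$. In each quadrant of $Q_0$, the set $\mathcal D$ is symmetric about both midlines, so $(g,\varphi(\cdot/\delta))=\frac14$. The interpolation error on $\mathcal D$ is at most $C\beta^J$. For small $\nu$ we thus have $\cS(Y,v)=(g,v)\ge\frac18$, and so $\zeta(Y)\gtrsim\nu^{-1/2}$.

Since $J\approx|\log\nu|$, Lemmas \ref{le:split} and \ref{le:data} prove the theorem with $\qsf=\qsf[Y]$.
\end{proof}

\subsection{Local estimators}
One might hope to recover robustness by reweighting the jumps or by solving local problems. We now exclude this.

Let $m\ge1$ be an integer. For $K\in\T_h$, let $U_K$ be the set of points of $\Omega$ within distance $mh$ of $K$. An \emph{estimator of range $m$} is a quantity $\tilde\eta=(\sum_K\tilde\eta_K^2)^{1/2}$, defined for piecewise linear $\qsf$, in which each $\tilde\eta_K$ is a Borel function of the restrictions of $\qsf$ and $\ysf_\T$ to $U_K$. This function may be nonlinear. It may also depend in any way on $K$, the whole mesh and the coefficients.

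\begin{theorem}[no local estimator is robust]\label{th:local}
Assume {\rm\textbf{(U)}} and let $\bsf$ be constant. Suppose that an estimator of range $m$ satisfies
\[
c_*\|\ysf-\ysf_\T\|_\Rn\le\tilde\eta\le c^*\|\ysf-\ysf_\T\|_\Rn
\]
for all piecewise linear $\qsf$, with $c_*>0$. Then
\[
c^*/c_*\gtrsim\min\{h\nu^{-3/4},\ \nu^{1/2}/(mh)\},
\]
with a constant independent of $m$. For $h\approx\nu^{5/8}m^{-1/2}$, the right side is of order $\nu^{-1/8}m^{-1/2}$.
\end{theorem}
\begin{proof}
As is customary for lower bounds in information--based complexity \cite{TWW}, we average over data that the indicators cannot tell apart. Put $s=(m+4)h$ and $L=h\nu^{-1/4}$. The claim is that $c^*/c_*\gtrsim\min\{L/\delta,\delta/s\}$. Since $c^*\ge c_*$, we may assume that both ratios exceed $100$. Then $L\le1/100$.

For smooth $w$ with compact support, let $E(w)$ and $\tilde\eta_K(w)$ denote $\|\ysf-\ysf_\T\|_\Rn$ and $\tilde\eta_K$ for the source $\qsf[I_\T w]$. Then $E$ is a seminorm. By Lemmas \ref{le:split} and \ref{le:data},
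\[
\zeta(I_\T w)\le E(w)\lesssim N(I_\T w)+\zeta(I_\T w).
\]

\step1 \emph{A function with large error.} Let $X(x)=\chi(x_1)\chi(x_2)$ and
\[
w^*(x)=\delta^4X(x/L)\sin(x_2/\delta),\qquad Y=I_\T w^* .
\]
Then $|D^kw^*|\lesssim\delta^{4-k}$ for $k\le4$, and $\norm Y\lesssim\delta^4L$. Where the cut--off equals one on the stencil,
\[
D_1w^*(z)=-4\delta^4\sin^2\big(h/(2\delta)\big)\sin\big((z_2+h)/\delta\big).
\]
Hence \eqref{lattice} gives $\cS(Y,Y)\gtrsim h^3\delta^4L^2$, and so $E(w^*)\gtrsim h^3L$.

\step2 \emph{Functions with small error.} For a polynomial $\pi\in\mathbb P_3$ put
\[
w_\pi(x)=X\big(x/(4L)\big)\pi(x),\qquad |\pi|_L=(\delta L^3)^{-1}\max_{[-2L,2L]^2}|\pi| .
\]
Then $w_\pi=\pi$ on $[-L,L]^2$, and $|D^kw_\pi|\lesssim\delta L^{3-k}|\pi|_L$ for $k\le4$. Lemma \ref{le:smooth} and the identity $\nu L/h^2=\delta/L$ give
\begin{equation}\label{Epi}
E(w_\pi)\lesssim h^3L\,(\delta/L)\,|\pi|_L .
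\end{equation}

Tile the plane with grid--aligned squares $B$ of side $s$. Colour them with $25$ colours so that the concentric squares $5B$ of one colour do not overlap. Let $\pi_B$ be the cubic Taylor polynomial of $w^*$ at the center of $B$. The bounds on $D^kw^*$ give $|\pi_B|_L\lesssim1$. Let $\xi_B$ be a smooth cut--off at scale $s$ that equals one on $3B$ and is supported inside $5B$. For each colour $i$ put
\[
w^i=\sum_{B\text{ of colour }i}\xi_B\,(w^*-\pi_B).
\]
This function is supported in $[-L,L]^2$, and $|D^kw^i|\lesssim s^{4-k}$ for $k\le4$. By Lemma \ref{le:smooth} and $s^2\le\delta L$,
\begin{equation}\label{Ei}
E(w^i)\lesssim h^3L\,\big(h/\delta+\delta s^2/h^2+s/\delta\big)\lesssim h^3L\,(s/\delta+\delta/L).
\end{equation}

\step3 \emph{Comparison.} Let $K\subset B$, where $B$ has colour $i$. If $\pi_B\ne0$, then $3B\subset[-L,L]^2$. In all cases, therefore,
\[
w_\pi+w^*=w_{\pi+\pi_B}+w^i\quad\text{on }3B .
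\]
The restrictions of $I_\T w$ and $\qsf[I_\T w]$ to $U_K$ depend only on the values of $w$ in $3B$. Consequently,
\[
\tilde\eta_K(w_\pi+w^*)=\tilde\eta_K(w_{\pi+\pi_B}+w^i).
\]

Let $\mathbb E$ denote expectation over $\pi\in\mathbb P_3$ with density proportional to $\exp(-|\pi|_L)$. Then $\mathbb E\pi=0$ and $\mathbb E|\pi|_L^2\lesssim1$. Translation by $\pi_B$ changes the density by a factor of at most $\exp|\pi_B|_L\lesssim1$. Hence $\mathbb E\,\tilde\eta_K(w_\pi+w^*)^2\lesssim\mathbb E\,\tilde\eta_K(w_\pi+w^i)^2$. Summing over $K$ and using Jensen's inequality, we arrive at
\[
c_*^2E(w^*)^2\le c_*^2\,\mathbb E\,E(w_\pi+w^*)^2\lesssim(c^*)^2\sum_{i=1}^{25}\mathbb E\,E(w_\pi+w^i)^2 .
\]
By Step 1, \eqref{Epi} and \eqref{Ei}, this gives $c_*\lesssim c^*(s/\delta+\delta/L)$, as claimed.
\end{proof}

\section{Optimal control problem}\label{sec:ocp}
We return to general $\Omega$ and $\kappa$. Let $(\bar\ysf,\bar\psf,\bar\usf)$ be the optimal state, adjoint state and control for \eqref{min}--\eqref{state}. Then $\bar\usf=\Pi(-\bar\psf/\vartheta)$, where $\Pi$ is the pointwise projection onto $[\mathsf a,\mathsf b]$.

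Let $\cB^*$ be the form $\cB$ with $-\bsf$ in place of $\bsf$, and let $\cS$ and $\cS^*$ be of the form \eqref{S}. Let $\mathbb U_{ad}(\T)$ be the set of piecewise constant functions with values in $[\mathsf a,\mathsf b]$. The scheme of \cite{AOR} seeks $\bar\ysf_\T,\bar\psf_\T\in\V(\T)$ and $\bar\usf_\T\in\mathbb U_{ad}(\T)$ such that
\begin{equation}\label{docp}
\begin{aligned}
\cB(\bar\ysf_\T,v)+\cS(\bar\ysf_\T,v)&=(\fsf+\bar\usf_\T,v)&&\forall v\in\V(\T),\\
\cB^*(\bar\psf_\T,v)+\cS^*(\bar\psf_\T,v)&=(\bar\ysf_\T-\ysf_\Omega,v)&&\forall v\in\V(\T),\\
(\bar\psf_\T+\vartheta\bar\usf_\T,u-\bar\usf_\T)&\ge0&&\forall u\in\mathbb U_{ad}(\T).
\end{aligned}
\end{equation}
If $\cS^*=\cS$, this is the optimality system of a strictly convex problem and has exactly one solution.

We use the subscripts $st$ and $ad$ for the quantities of section \ref{sec:state} associated with the first two equations. With $\eta_{ct}=\|\bar\usf_\T-\Pi(-\bar\psf_\T/\vartheta)\|$, we define
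\[
\mathsf E^2=\|\bar\ysf-\bar\ysf_\T\|_\Rn^2+\|\bar\psf-\bar\psf_\T\|_\Rn^2+\|\bar\usf-\bar\usf_\T\|^2,\qquad
\Upsilon^2=\eta_{st}^2+\eta_{ad}^2+\eta_{ct}^2 .
\]
The estimator $\Upsilon_\Rn$ of \cite{AOR} is $\Upsilon$ augmented by the terms $\Theta$, which vanish for constant $\bsf$. In this section constants may also depend on $\kappa$ and $\vartheta$.

Let $\hat\ysf$ and $\hat\psf$ be the exact solutions of the state and adjoint equations with the sources $\fsf+\bar\usf_\T$ and $\bar\ysf_\T-\ysf_\Omega$. The next equivalence is taken from \cite{KRS,AOR}. We include the proof to show that it does not involve the stabilization.

\begin{lemma}[reduction to linear problems]\label{le:krs}
Every solution of \eqref{docp} satisfies
\[
\mathsf E\approx\mathsf D:=\|\hat\ysf-\bar\ysf_\T\|_\Rn+\|\hat\psf-\bar\psf_\T\|_\Rn+\eta_{ct}.
\]
\end{lemma}
\begin{proof}
By \eqref{iso}, both solution operators are bounded from $L^2(\Omega)$ into the norm $\|\cdot\|_\Rn$ by $(2/\kappa)^{1/2}$. Let $\tilde\usf=\Pi(-\bar\psf_\T/\vartheta)$, and let $\tilde\ysf$ and $\tilde\psf$ be its exact state and adjoint state. The variational inequalities that characterize $\bar\usf$ and $\tilde\usf$ give
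\[
\vartheta\|\bar\usf-\tilde\usf\|^2\le(\bar\psf-\bar\psf_\T,\tilde\usf-\bar\usf)=(\tilde\psf-\bar\psf_\T,\tilde\usf-\bar\usf)-\|\bar\ysf-\tilde\ysf\|^2 .
\]
Comparing $\tilde\ysf$ with $\hat\ysf$, and then $\tilde\psf$ with $\hat\psf$, shows that $\|\tilde\psf-\bar\psf_\T\|\lesssim\mathsf D$. Hence $\|\bar\usf-\bar\usf_\T\|\lesssim\mathsf D$. The bounds
\[
\|\bar\ysf-\hat\ysf\|_\Rn\lesssim\|\bar\usf-\bar\usf_\T\|,\qquad \|\bar\psf-\hat\psf\|_\Rn\lesssim\|\bar\ysf-\bar\ysf_\T\|
\]
now give $\mathsf E\lesssim\mathsf D$. Together with $\eta_{ct}\le\|\bar\usf-\bar\usf_\T\|+\vartheta^{-1}\|\bar\psf-\bar\psf_\T\|$, they also give $\mathsf D\lesssim\mathsf E$.
\end{proof}

\begin{theorem}[global reliability and efficiency]\label{th:ocp}
On shape regular meshes, every solution of \eqref{docp} satisfies \eqref{up1} with $\mathsf E$ in place of $\|\ysf-\ysf_\T\|_\Rn$ and $\Upsilon$ in place of $\eta$. On quasi--uniform meshes the same holds for \eqref{up2}. Moreover, on shape regular meshes,
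\[
\mathsf E\lesssim\Upsilon+\zeta_{st}+\zeta_{ad}\lesssim\mathsf E+\osc_{st}+\osc_{ad},
\]
with constants independent of $\nu$, $\bsf$ and $\alpha$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{th:upper} and Lemma \ref{le:split} to both equations, and use Lemma \ref{le:krs}.
\end{proof}

\begin{theorem}[lower bounds for the control problem]\label{th:ocplower}
Let $\Omega=(-1,1)^2$ and $\kappa=1$, and let $\vartheta>0$, $\mathsf a<\mathsf b$ and $\cS^*$ be arbitrary. Under the hypotheses of Theorem \ref{th:uniform} and of Theorem \ref{th:graded}, there are data $\fsf,\ysf_\Omega$ and a solution of \eqref{docp} with $\osc_{st}=\osc_{ad}=0$ such that, respectively,
\[
\mathsf E\gtrsim(1+\Lambda)\Upsilon>0\qquad\text{and}\qquad \mathsf E\gtrsim\nu^{-1/2}|\log\nu|^{-7}\,\Upsilon>0 .
\]
Under the hypotheses of Theorem \ref{th:local}, its lower bound also holds for estimators of $\mathsf E$, for piecewise linear data, whose indicators are Borel functions of $(\fsf,\ysf_\Omega,\bar\ysf_\T,\bar\psf_\T,\bar\usf_\T)$ on $U_K$.
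\end{theorem}
\begin{proof}
Given $\qsf$ and the solution $\ysf_\T$ of \eqref{fem}, take $\fsf=\qsf-\Pi(0)$ and $\ysf_\Omega=\ysf_\T$. Then $(\ysf_\T,0,\Pi(0))$ solves \eqref{docp}. For this solution $\hat\ysf=\ysf$, $\hat\psf=0$ and $\eta_{ad}=\eta_{ct}=0$. Thus $\Upsilon=\eta$, and $\mathsf E\approx\|\ysf-\ysf_\T\|_\Rn$ by Lemma \ref{le:krs}. The first two claims follow. On this family of data, an estimator of the stated kind is an estimator of range $m$ for \eqref{fem}, which proves the last claim.
\end{proof}

\section{Examples}\label{sec:ex}
We specialize the results to the stabilization parameters in \cite[section 6]{AOR}, with $\Omega=(-1,1)^2$, $\kappa=\vartheta=1$ and $\cS^*=\cS$.

\smallskip
\textbf{Example 1:} Take ES with $\tau_\gamma=1/24$ and $\bsf=(1,0)$. On $\T_h$ with $h\approx\nu^{2/3}$, the largest value of $\mathsf E/\Upsilon$ is of exact order $\nu^{-1/6}$ as $\nu\to0$. By Theorem \ref{th:uniform}(b), this order is attained with continuous piecewise linear $\fsf$ and $\ysf_\Omega$. Proposition \ref{pr:cip} therefore has no analogue for ES. On the meshes of Theorem \ref{th:graded}, the ratio reaches $\nu^{-1/2}$ up to logarithms.

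\smallskip
\textbf{Example 2:} Take CIP with $\tau_\gamma=h_\gamma^2/12$ and $\bsf=(2,1)$. On edges parallel to the axes or the diagonals, $\frac1{24}\le\alpha_\gamma\le\frac38$. Both lower bounds of Theorem \ref{th:ocplower} thus apply. The hypotheses of \cite[section 5]{AOR} hold and $\Upsilon_\Rn=\Upsilon$, yet $\mathsf E/\Upsilon_\Rn$ is unbounded as $\nu\to0$. A bound uniform in $\nu$ follows from Proposition \ref{pr:cip} and Lemma \ref{le:krs} once $\osc_c$ is added for both equations. For the state equation, this term includes the distance of $\fsf+\bar\usf_\T$ from the continuous piecewise linear functions, so it also sees the jumps of the discrete control.

\begin{remark}[scope]
The lower bounds are worst--case statements, and we have not tried to make their constants large. We do not claim that an adaptive algorithm generates the meshes of Theorem \ref{th:graded}. We have not determined the exact power of the logarithm on shape regular meshes, which lies between $1$ and $7$, nor whether some local estimator attains the exponent $1/8$.
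\end{remark}

\begin{thebibliography}{99}
\bibitem{AAJ} M. Afzal, N. Ahmed, and V. John, \emph{A robust a posteriori error estimator for the Oseen problem}, arXiv:2604.23453.
\bibitem{AOR} A. Allendes, E. Ot\'arola, and R. Rankin, \emph{A posteriori error estimators for stabilized finite element approximations of an optimal control problem}, arXiv:1605.03927.
\bibitem{BGS} S. C. Brenner, T. Gudi, and L.-Y. Sung, \emph{An a posteriori error estimator for a quadratic $C^0$-interior penalty method for the biharmonic problem}, IMA J. Numer. Anal., 30 (2010), pp. 777--798.
\bibitem{BH} E. Burman and P. Hansbo, \emph{Edge stabilization for Galerkin approximations of convection--diffusion--reaction problems}, Comput. Methods Appl. Mech. Engrg., 193 (2004), pp. 1437--1453.
\bibitem{DFK} A. Demlow, S. Franz, and N. Kopteva, \emph{Maximum norm a posteriori error estimates for convection-diffusion problems}, arXiv:2207.08251.
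\bibitem{DD} J. Douglas, Jr. and T. Dupont, \emph{Interior penalty procedures for elliptic and parabolic Galerkin methods}, in Computing Methods in Applied Sciences, Lecture Notes in Phys. 58, Springer, 1976, pp. 207--216.
\bibitem{EEB} L. El Alaoui, A. Ern, and E. Burman, \emph{A priori and a posteriori analysis of non-conforming finite elements with face penalty for advection--diffusion equations}, IMA J. Numer. Anal., 27 (2007), pp. 151--171.
\bibitem{EP} C. Erath and D. Praetorius, \emph{Optimal adaptivity for the SUPG finite element method}, arXiv:1806.11000.
\bibitem{HYZ} M. Hinze, N. Yan, and Z. Zhou, \emph{Variational discretization for optimal control governed by convection dominated diffusion equations}, J. Comput. Math., 27 (2009), pp. 237--253.
\bibitem{KRS} K. Kohls, A. R\"osch, and K. G. Siebert, \emph{A posteriori error analysis of optimal control problems with control constraints}, SIAM J. Control Optim., 52 (2014), pp. 1832--1861.
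\bibitem{TV} L. Tobiska and R. Verf\"urth, \emph{Robust a posteriori error estimates for stabilized finite element methods}, IMA J. Numer. Anal., 35 (2015), pp. 1652--1671; arXiv:1402.5892.
\bibitem{TWW} J. F. Traub, G. W. Wasilkowski, and H. Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, 1988.
\bibitem{V} R. Verf\"urth, \emph{Robust a posteriori error estimates for stationary convection-diffusion equations}, SIAM J. Numer. Anal., 43 (2005), pp. 1766--1782.
\bibitem{Wi} K.-O. Widman, \emph{H\"older continuity of solutions of elliptic systems}, Manuscripta Math., 5 (1971), pp. 299--308.
\bibitem{Wo} B. I. Wohlmuth, \emph{A mortar finite element method using dual spaces for the Lagrange multiplier}, SIAM J. Numer. Anal., 38 (2000), pp. 989--1012.
\end{thebibliography}
\end{document}
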